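# Two Margins Suffice: A Triangle Inequality for Multi-Label Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label predictor may order the labels of every instance well, and the instances of every label well, while its scores remain incomparable across the label matrix. We show that these two abilities together let the scores be repaired from a number of annotations that depends on neither the number of instances nor the number of labels. Let $\alpha$ and $\beta$ be the densities of pairs violating the label-wise and the instance-wise margin. From $n$ randomly annotated instance-label pairs, one can produce a global ranking whose density $\mu$ of misordered pairs satisfies, in expectation,

$$\sqrt{\mu}\le(1+o(1))(\sqrt{\alpha}+\sqrt{\beta})+n^{-1/2+o(1)}.$$

This triangle inequality among micro-AUC, instance-AUC and macro-AUC holds for every predictor and every label matrix. For classification, if the best per-instance and per-label thresholds have errors $a$ and $b$, the limiting minimax Hamming loss is $\frac12\big(a+b+\sqrt{a^2+6ab+b^2}\big)$ whenever this is at most $\frac12$. The leading constants and the exponent of $n$ are optimal, and with only one margin no learner can guarantee to beat random guessing. A nearly linear time approach attains the ranking bound up to a constant factor.

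## 1 Introduction

A multi-label predictor fills a matrix with scores, with one row for each instance and one column for each label. A tagging system reads this matrix by rows, and a search engine reads it by columns. A system that must accept or reject every instance-label pair needs scores that are comparable throughout the matrix. The common performance measures reflect these different uses, and a basic question is when success on some of them carries over to the rest.

Wu and Zhou (2017) organized eleven measures around the *label-wise* margin, which concerns rows, and the *instance-wise* margin, which concerns columns. They called a predictor *double effective* if both margins are positive, and argued that such a predictor serves all eleven measures. Three issues remain.

First, their micro-AUC theorem assumes a particular random model of the scores, and it does not hold for arbitrary scores. For example, let the label matrix be the $4\times4$ identity. Give the diagonal the scores $3,3,6,6$, give entries $(3,4)$ and $(4,3)$ the score $5$, and give the rest scores below $3$. This predictor is double effective, yet its micro-AUC is $11/12$ however often the instances are replicated. Second, their classification bounds take a good threshold for every instance or every label as given. Tuning one threshold per label (Fan and Lin, 2007) requires annotations for every label. Third, they leave open what happens when the margins are suboptimal.

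Later multi-label theory relates Hamming, subset and ranking losses (Wu and Zhu, 2020) and bounds the regret of a target measure by that of a surrogate (Kotłowski and Dembczyński, 2017; Mao et al., 2024). The results closest to ours come from other areas.

- If all rows share one order and all columns share another, the problem is close to bivariate isotonic regression (Chatterjee et al., 2018). Here every row and column has its own order.
- Classes of bounded VC dimension along rows and columns obey uniform laws of large numbers under product distributions (Livni and Mansour, 2019; Coregliano and Malliaris, 2024; Holzman et al., 2026). This explains qualitatively why the error-free case can be independent of the matrix size. Their benchmark is one matrix that is simple in both directions. Ours consists of two different matrices, each simple in one direction.
- Learners can be composed along the axes when labels are queried on a grid (see arXiv:2612.45248). Our annotations are independent, and typically no two share a row or a column.
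- For squared loss, averaging across two views has error at most $(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})^2$ (Tosh et al., 2021; see also Kakade and Foster, 2007). Our algorithm borrows this averaging step. The sharp ranking inequality requires a different argument.

In this paper we address all three issues. We prove that a double effective predictor can be made nearly optimal on all eleven measures, even when almost every instance and every label has no annotation. When the margins are violated, we determine how the two kinds of violation combine, with optimal leading constants for both ranking and classification.

Section 2 fixes the setting, and Section 3 states the main results. Section 4 gives an efficient approach. Section 5 proves the lower bounds, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Let $Y\in\{0,1\}^{m\times l}$ be the label matrix of $m$ instances and $l$ labels. An *entry* $e=(i,j)$ is positive if $y_e=1$ and negative otherwise. The *mass* of a set $E$ of entries is $|E|/(ml)$. We write

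$$\langle f\rangle_E=\frac1{ml}\sum_{e\in E}f_e,$$

and omit $E$ when it is the whole matrix. The fractions of positive entries in row $i$, in column $j$ and in $Y$ are $r_i$, $c_j$ and $p$.

A predictor $F\in\mathbb R^{m\times l}$ has no ties within a row or a column. An entry is *above* another in the same row or column if its score is larger. A *prefix* consists of the first few entries from the top, possibly none.

An *annotation* is a pair $(e,y_e)$ with $e$ uniformly random. A *learner* knows $F$, receives $n\ge2$ independent annotations, and outputs new scores $G\in\mathbb R^{m\times l}$ or a classification $H\in\{0,1\}^{m\times l}$. It may be randomized. Nothing is assumed about $Y$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only absolute constants.

### 2.2 Multi-label Performance Measures

Table 1 lists the quantities we use. There $\mathrm{AUC}_i$ and $\mathrm{AUC}^j$ are the AUCs of $F$ on row $i$ and column $j$. Ties in $G$ count as errors.

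**Table 1.** Four losses and the measures they represent.

| Loss | Definition | Relation to the usual measures |
|---|---|---|
| $\alpha$ | fraction of triples $(i,j,j')$ with $y_{ij}=1$, $y_{ij'}=0$, $F_{ij}<F_{ij'}$ | $\frac1m\sum_i r_i(1-r_i)(1-\mathrm{AUC}_i)$ |
| $\beta$ | fraction of triples $(i,i',j)$ with $y_{ij}=1$, $y_{i'j}=0$, $F_{ij}<F_{i'j}$ | $\frac1l\sum_j c_j(1-c_j)(1-\mathrm{AUC}^j)$ |
| $\mu(G)$ | fraction of ordered pairs $(e,e')$ with $y_e=1$, $y_{e'}=0$, $G_e\le G_{e'}$ | $p(1-p)(1-\text{micro-AUC}(G))$ |
| $\mathrm{hloss}(H)$ | mass of $\{e:H_e\ne y_e\}$ | Hamming loss |

Thus $F$ is label-wise effective exactly when $\alpha=0$, and instance-wise effective exactly when $\beta=0$. We write $\alpha_E$ and $\beta_E$ for the contributions of pairs with both entries in $E$. Over disjoint sets, these contributions sum to at most $\alpha$ and $\beta$.

Hamming loss controls the three F-measures, because

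$$1-F_1=\frac{FP+FN}{2TP+FP+FN}\le\frac{FP+FN}{TP+FN}.$$

Consequently the losses in micro-F1, instance-F1 and macro-F1 are at most

$$\frac{\mathrm{hloss}}{p},\qquad \frac{\mathrm{hloss}}{\min_i r_i},\qquad \frac{\mathrm{hloss}}{\min_j c_j},\tag{1}$$

respectively.

## 3 Theoretical Results

We begin with positive margins, where a short argument shows why the size of the matrix is irrelevant.

**Theorem 1.** *There is a learner such that, whenever $F$ is double effective on $Y$, its output $G$ is also double effective and*

$$\mathbb E\sqrt{\mu(G)}\le\frac4{\sqrt n},\qquad \mathbb E\,\mathrm{hloss}(H)\le\frac4{\sqrt n}.$$

*Proof.* Certify an entry as positive if it can be reached from an annotated positive by moving upward in rows and columns. Certify negatives by moving downward from annotated negatives. Double effectiveness makes every certificate correct.

Let $U$ be the set of uncertified positives, with mass $u$. The entries of $U$ having fewer than $ul/3$ entries of $U$ weakly below them in their row have mass at most $u/3$. The same holds for those having fewer than $um/3$ entries of $U$ weakly above them in their column. So there are at least $u^3(ml)^2/27$ triples $(e,e',e'')$ in $U$ such that $e'$ is weakly above $e$ in a row and $e''$ is weakly above $e'$ in a column.

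The pair $(e,e'')$ determines $e'$, and annotating $e$ certifies $e''$. Hence one more annotation reduces $u$ by at least $u^3/27$ in expectation. By Jensen's inequality, the expected uncertified mass $v_t$ after $t$ annotations satisfies $v_{t+1}\le v_t-v_t^3/27$. Therefore $v_{t+1}^{-2}\ge v_t^{-2}+2/27$, and $v_n\le4/\sqrt n$. The mass $u'$ of uncertified negatives obeys the same bound.

Let $H$ select the certified positives. Let $G$ put the certified positives first and the certified negatives last, following $F$ within each of the three groups. Then $G$ is double effective, $\mathrm{hloss}(H)=u$, and $\sqrt{\mu(G)}\le\sqrt{uu'}\le(u+u')/2$. ∎

By Theorems 1 and 2 of Wu and Zhou (2017), a double effective $G$ is optimal for ranking loss, one-error, coverage, average precision, instance-AUC and macro-AUC. Theorem 1 and (1) cover the other five measures.

Certification breaks down once a margin is violated, since one wrong certificate can spread through the matrix. The next two subsections treat this general case.

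### 3.1 Performance Measures on Ranking

**Theorem 2 (Triangle inequality).** *For every $F$, $n\ge2$ and $\delta\in(0,1]$, there is a learner such that, for every $Y$,*

$$\mathbb E\sqrt{\mu(G)}\le(1+\delta)\big(\sqrt\alpha+\sqrt\beta\big)+e^{O(1/\delta)}\,\frac{\log^3n}{\sqrt n}.$$

*There is also a learner whose expected Hamming loss is at most $\sqrt2$ times the right-hand side.*

The learner does not know $\alpha$ or $\beta$. Taking $\delta=1/\sqrt{\log n}$ for large $n$ gives the inequality in the abstract.

To express the theorem through the usual measures, average instance-AUC with weights proportional to $r_i(1-r_i)$ and macro-AUC with weights proportional to $c_j(1-c_j)$. These are the sampling weights of Wu and Zhou's LIMO algorithm, and they are uniform when the row sums are equal and the column sums are equal. By concavity, each family of weights has mean at most $p(1-p)$. Hence, for fixed $\delta$ and up to logarithms in the last term,

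$$\mathbb E\sqrt{1-\text{micro-AUC}(G)}\le(1+\delta)\Big(\sqrt{1-\text{instance-AUC}(F)}+\sqrt{1-\text{macro-AUC}(F)}\Big)+\tilde O\Big(\frac1{\sqrt{np(1-p)}}\Big).$$

The idea of the proof is to regard $Y$ as random and study the uncertainty that the annotations leave. Up to an error governed by $\beta$, the uncertainty in a column is uncertainty about its number of positives. After a few of these numbers are revealed, the others become nearly pairwise independent. Independent fluctuations of different columns create misordered pairs in the rows, so $\alpha$ limits their size. Finally, the revealed numbers carry so little information that annotations can replace them. Appendix A.2 gives the proof.

### 3.2 Performance Measures on Classification

For classification we allow arbitrary simple models in place of thresholds.

**Definition 1.** Give each row $i$ a known nonempty class $\mathcal R_i\subseteq\{0,1\}^l$, and each column $j$ a known nonempty class $\mathcal C_j\subseteq\{0,1\}^m$. The **label-wise error** $a$ is the least Hamming loss of a matrix whose rows lie in the classes $\mathcal R_i$. The **instance-wise error** $b$ is the least Hamming loss of a matrix whose columns lie in the classes $\mathcal C_j$.

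The prefixes under $F$ form classes of VC dimension one. In that case $a$ and $b$ are the errors of the best per-instance and per-label thresholds, chosen with full knowledge of $Y$. One may also take a separate linear classifier on instance features for every label, and a separate linear classifier on label embeddings for every instance.

Define

$$\Lambda(a,b)=\frac{a+b+\sqrt{a^2+6ab+b^2}}2,$$

the larger root of $x^2-(a+b)x-ab=0$.

**Theorem 3.** *Suppose the row classes have VC dimension at most $d_1$ and the column classes at most $d_2$, where $d_1,d_2\ge1$. For every $n\ge2$ and $\delta\in(0,1]$, there is a learner such that, for every $Y$,*

$$\mathbb E\,\mathrm{hloss}(H)\le(1+\delta)\Lambda(a,b)+O\Big(\frac{\log n}{\delta}\sqrt{\frac{d_1d_2}{n}}\Big).$$

The proof is in Appendix A.3. Since $\Lambda(a,b)\le\frac{1+\sqrt2}2(a+b)$, the learner approaches a factor of about $1.21$ times the sum of the two errors. One benchmark fits $m$ separate models and the other fits $l$, while $n$ may be far smaller than both.

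### 3.3 Summary

Table 2 combines these results with the lower bounds of Section 5. The worst case is taken over all matrix sizes.

**Table 2.** What random annotations achieve.

| Assumption on $F$ | Global ranking | Hamming loss | Sharpness |
|---|---|---|---|
| Only one margin positive | micro-AUC $1/2$ | $1/2$ | for every $n$ |
| Both margins positive | $\sqrt\mu=\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | up to constants |
| Violations $\alpha,\beta$, with $n\to\infty$ | $\sqrt\mu\le\sqrt\alpha+\sqrt\beta$ | $\sqrt{2\alpha}+\sqrt{2\beta}$ | ratio tends to $1$ as $\alpha,\beta\to0$ |
| Threshold errors $a,b$, with $n\to\infty$ | not studied | $\Lambda(a,b)$ | exact if $\Lambda\le1/2$ |

## 4 The ROCS Approach

The learners in Theorems 2 and 3 come from the minimax theorem, and we do not know how to implement them efficiently. ROCS (ROw and Column Smoothing) is an efficient alternative that loses an absolute constant factor against Theorem 2.

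### 4.1 Formulation

The basic operation splits a set $E$ of mass $M>0$ into predicted positives and predicted negatives. Put $\omega=M/200$, and consider the following walk from $e\in E$.

1. Among the entries of $E$ weakly above $e$ in its row, move uniformly to one of the nearest $\lceil\omega l\rceil$.
2. From there, move in the same way within the column, using the nearest $\lceil\omega m\rceil$.

If either step has too few entries available, the walk *exits*. Let $\kappa(e,e')$ be the probability that it ends at $e'$, and set

$$g_e=\Pr(\text{exit})+\sum_{e'}\kappa(e,e')y_{e'}.$$

From annotations at $e_1,\dots,e_{n'}$ we form the unbiased estimate

$$\hat g_e=\Pr(\text{exit})+\frac{ml}{n'}\sum_{t=1}^{n'}\kappa(e,e_t)y_{e_t}.$$

The *upward split* predicts positive where $\hat g_e\ge1/2$. The *downward split* is defined by exchanging the two classes and reversing all orders.

**Lemma 1.** *Let the positives and negatives of $E$ have masses $P$ and $N$, where $0<P\le N$. Suppose $\alpha_E+\beta_E\le10^{-4}PN$. With probability at least $1-(50/P)e^{-n'\omega^2/40}$, the upward split misclassifies at most one fifth of each class.*

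*Proof.* In each step of the walk, the transition probabilities into any given entry sum to at most one. A walk that starts at a positive and ends at a negative crosses a misordered pair in one of its two steps. Hence

$$\langle y(1-g)\rangle_E\le(\alpha_E+\beta_E)/\omega\le P/50.$$

At most mass $\omega$ exits in each step, so $\langle g\rangle_E\le2\omega+P$. It follows that

$$\langle(1-y)g\rangle_E=\langle g\rangle_E-P+\langle y(1-g)\rangle_E\le2\omega+P/50\le N/25.$$

The endpoints of a walk determine its middle entry, so $ml\,\kappa(e,e')\le\omega^{-2}$. Bernstein's inequality gives $\Pr(|\hat g_e-g_e|\ge1/4)\le2e^{-n'\omega^2/40}$. By Markov's inequality, with the stated probability such entries have mass at most $P/25$.

Every other misclassified entry has $|g_e-y_e|\ge1/4$. So the false negatives have mass at most $4P/50+P/25\le P/5$, and the false positives at most $4N/25+P/25\le N/5$. ∎

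### 4.2 Algorithm

ROCS maintains integer scores and uses the exponential weights of boosting (Freund and Schapire, 1997). As in martingale boosting (Long and Servedio, 2005), each score level is treated separately.

A positive entry has weight $2^{-G_e}/(ml)$, and a negative entry has weight $2^{G_e}/(ml)$. Let $w_z$ be the total weight of the level $E_z=\{e:G_e=z\}$.

> **Algorithm 1: ROCS**
>
> **Input:** $F$ and $n$ annotations.
>
> Set $\zeta=\lceil\frac12\log_2n\rceil$, $J=2\zeta+1$, $T=\lceil25\sqrt J\log n\rceil+1$, $n'=\lfloor n/(2T)\rfloor$ and $\tau=C_0T\log n/\sqrt n$, where $C_0$ is a large absolute constant. Start with $G=0$. If $\tau\ge1$, return $G=H=0$. Otherwise repeat $T$ times:
>
> 1. Take two fresh batches of $n'$ annotations.
> 2. For each nonempty level with $|z|<\zeta$, form four candidate moves. Two of them raise or lower the whole level by one. The other two use the upward and downward splits from the first batch, raising predicted positives by one and lowering predicted negatives by one. For $|z|=\zeta$, the only candidate moves the whole level one step toward zero.
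> 3. By sample means on the second batch, estimate each $w_z$ and the weight $w'_z$ that the same entries would have after each candidate move. Store the current $G$ together with $\sum_z\hat w_z^2$.
> 4. Simultaneously on all levels, apply the move with the least $\hat w'_z$, provided that $\hat w'_z\le0.9\hat w_z-\tau$.
>
> **Output:** the stored $G$ with the least $\sum_z\hat w_z^2$, and $H=\mathbf 1[G>0]$.

**Theorem 4.** *After sorting the rows and columns of $F$, ROCS uses $O((ml+n)\log^3n)$ arithmetic operations. For every $Y$, with probability at least $1-1/n$,*

$$\sqrt{\mu(G)}+\mathrm{hloss}(H)=O\Big(\sqrt\alpha+\sqrt\beta+\frac{\log^3n}{\sqrt n}\Big).$$

The proof is in Appendix A.4.

## 5 Lower Bounds on Synthetic Data

Three synthetic label distributions show that the exponent and the leading constants cannot be improved.

**Theorem 5.** *Fix $n$. In each case below there is an $F$ such that, for every learner and each listed loss, some $Y$ has the stated properties. In (b) and (c), $m=l\to\infty$.*

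*(a) $\alpha=\beta=0$, while $\mathbb E\sqrt{\mu(G)}$ and $\mathbb E\,\mathrm{hloss}(H)$ are $\Omega(n^{-1/2})$.*

*(b) For given $u,v\in[0,1]$, we have $\sqrt{8\alpha}\le u+o(1)$ and $\sqrt{8\beta}\le v+o(1)$, while $\mathbb E\sqrt{8\mu(G)}$ and $2\,\mathbb E\,\mathrm{hloss}(H)$ are at least $u+v-2uv-o(1)$.*

*(c) For given $a,b\ge0$ with $0<\Lambda(a,b)\le1/2$, the two threshold errors are at most $a+o(1)$ and $b+o(1)$, while $\mathbb E\,\mathrm{hloss}(H)\ge\Lambda(a,b)-o(1)$.*

*Proof.* In each case we bound the average loss over a random $Y$. In (b) and (c) the conditions on $Y$ hold with probability $1-o(1)$, which suffices because the losses are bounded.

(a) Take $m=l=k=\lceil2\sqrt n\rceil$ and $F_{ij}=j-i$. Put ones where $j>i$, zeros where $j<i$, and independent fair bits on the diagonal. Then $\alpha=\beta=0$. Each diagonal entry is annotated with probability at most $1/4$, so the expected Hamming loss is at least $3/(8k)$.

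Each pair of diagonal entries is unannotated with probability at least $1/2$, and is then misordered with probability at least $1/4$. The contribution $\mu'$ of these pairs therefore has mean at least $1/(32k^2)$. Since $\mu'\le1/(4k^2)$, we get $\mathbb E\sqrt\mu\ge2k\,\mathbb E\mu'\ge1/(16k)$.

(b) Choose a set $A$ of $\lfloor vm\rfloor$ rows and a set $B$ of $\lfloor ul\rfloor$ columns. Give each of these rows and columns an independent fair bit. Entries of $A^c\times B$ copy their column's bit, and entries of $A\times B^c$ copy their row's bit. All other entries are zero and receive the lowest scores.

Rows in $A$ and columns in $B$ contain no misordered pair. Thus $\mathbb E\alpha\le u^2/8$ and $\mathbb E\beta\le v^2/8$. Changing one bit changes either quantity by $O(1/m)$, so both concentrate.

The random region has mass $M=u+v-2uv+o(1)$, and the annotations reveal at most $n$ bits. Given the annotations and the output, the expected Hamming loss is at least $M/2-o(1)$, and the expected value of $\mu$ is at least $M^2/8-o(1)$. Conditionally, $\mu$ concentrates by the same bounded differences argument.

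(c) Write $\Lambda=\Lambda(a,b)$. Call $\lfloor2\Lambda m\rfloor$ rows active, and put them at the top of every column. Give each active row an independent bit of mean $(\Lambda+a)/(2\Lambda)$, and each column an independent bit of mean $(\Lambda+b)/(2\Lambda)$. An entry in an active row is the product of its two bits. All other entries are zero.

Since $(\Lambda+a)(\Lambda+b)=2\Lambda^2$, every active entry is a fair bit. Almost all active entries share no row or column with an annotation, so every learner has expected loss at least $\Lambda-o(1)$. Predicting active entries by their row bits uses a prefix of each row and has expected loss $a+o(1)$. Predicting them by their column bits uses a prefix of each column and has expected loss $b+o(1)$. Both losses concentrate. ∎

Letting $u,v\to0$ in any fixed ratio in (b) shows that the bound $\sqrt\alpha+\sqrt\beta$ is asymptotically attained. Taking $(u,v)=(1,0)$ or $(0,1)$ makes one of $\alpha,\beta$ exactly zero and gives the first row of Table 2.

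## 6 Conclusion

Either margin alone leaves a number of unknown thresholds that grows with the label matrix. Together, the two margins make global ranking and classification learnable from a number of annotations independent of its size. This remains true when the margins are violated, and the errors then combine as $\sqrt\alpha+\sqrt\beta$ for ranking and as $\Lambda(a,b)$ for classification.

Two limitations remain. Our sampling errors are additive, so the bounds for normalized measures weaken when positives are rare. Also, the efficient approach loses a constant factor, and whether the sharp constants can be attained in polynomial time is open.

## Appendix A: Proofs

### A.1 Tools

There are finitely many label matrices, and finitely many deterministic learners that output a total order or a binary matrix. By the minimax theorem, it suffices to prove Theorems 2 and 3 with both sides averaged over an arbitrary prior on $Y$, using a learner that knows the prior.

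For random $Y$, write $q_e=\mathbb Ey_e$ and $q^W_e=\mathbb E[y_e\mid W]$. Entropy is denoted by $\operatorname{Ent}$ and mutual information by $I$. Both proofs condition on a few randomly chosen variables to reduce dependence. This device is due to Montanari (2008), Barak et al. (2011), and Raghavendra and Tan (2012).

Put

$$K(q,s)=\min(q,s)-qs,\qquad\psi(q)=\sqrt{q(1-q)}.$$

For Lipschitz $f$ on $[0,1]$ with $f(0)=f(1)=0$, let $\|f\|^2=\int_0^1f'(s)^2\,ds$. We use this norm only for such functions. Since $\partial_sK(q,s)=\mathbf 1[s<q]-q$, the inner product of $f$ with $K(q,\cdot)$ equals $f(q)$. In particular $\|K(q,\cdot)\|=\psi(q)$.

For a set $E$ of entries, define

$$\Phi_E(s)=\langle K(q,s)\rangle_E,\qquad V_E=\|\Phi_E\|^2=\frac1{(ml)^2}\sum_{e,e'\in E}K(q_e,q_{e'}).$$

We write $\Phi$ and $V$ when $E$ is the whole matrix. By Cauchy-Schwarz,

$$\langle f(q)\rangle_E\le\|f\|\sqrt{V_E}.\tag{2}$$

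**Lemma 2.** *List bits $y_1,\dots,y_k$ from top to bottom. Let $S$ be their average, and let $\gamma=k^{-2}|\{(i,j):i<j,\ y_i=0,\ y_j=1\}|$.*

*(a) If the bits are random with means $q_i$, then*

$$2\,\mathbb E\gamma\ge k^{-2}\sum_{i,j}\min(q_i,q_j)-\mathbb ES^2,$$

*with equality when the $q_i$ are nonincreasing.*

*(b) In the same setting, let $S^\downarrow$ be the nonincreasing quantile function of $S$, and let*

$$B(s)=\frac1k\sum_i\min(q_i,s)-\int_0^sS^\downarrow.$$

*Then $\|B\|^2\le2\,\mathbb E\gamma$.*

*(c) For fixed bits there is a function $A$ with $\|A\|^2\le2\gamma$ such that, for all $s,z_1,\dots,z_k\in[0,1]$,*

$$\frac1k\sum_iy_i(z_i-s)\le A(s)+\max_{\text{prefixes }\Pi}\frac1k\sum_{i\in\Pi}(z_i-s).$$

*Proof.* Counting pairs gives

$$2\gamma=k^{-2}\sum_i(2i-1)y_i-S^2.\tag{3}$$

(a) Take expectations in (3), and use $\sum_i(2i-1)q_i=\sum_{i,j}q_{\max(i,j)}$.

(b) Let $h(s)$ be the fraction of indices with $q_i>s$, so that $B'=h-S^\downarrow$ and $B(0)=B(1)=0$. On a possibly extended probability space, $\int_0^sS^\downarrow=\mathbb E[S\mathbf 1_\Omega]$ for an event $\Omega$ of probability $s$. Since $\mathbb E[y_i\mathbf 1_\Omega]\le\min(q_i,s)$, we have $B\ge0$. Integration by parts then gives $\int B'S^\downarrow\ge0$. Hence

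$$\|B\|^2=\int h^2-\int(S^\downarrow)^2-2\int B'S^\downarrow\le k^{-2}\sum_{i,j}\min(q_i,q_j)-\mathbb ES^2.$$

Now apply (a).

(c) Let $\rho_1\ge\dots\ge\rho_k$ be the slopes of the least concave majorant of the partial sums of $y$. They lie in $[0,1]$. Put $A(s)=k^{-1}\sum_iK(\rho_i,s)$. The partial sums of $\rho$ dominate those of $y$, and the totals agree. Summation by parts and (3) give

$$\|A\|^2=k^{-2}\sum_i(2i-1)\rho_i-S^2\le2\gamma.$$

The prefix $\Pi=\{i:\rho_i>s\}$ ends at a vertex of the majorant, so $\rho$ and $y$ have the same sum on it. Therefore

$$\sum_i(y_i-\mathbf 1[i\in\Pi])(z_i-s)\le(1-s)\sum_{i\notin\Pi}y_i+s\sum_{i\in\Pi}(1-y_i)=kA(s).\qquad∎$$

**Lemma 3.** *(a) If $Z,Z'\in[0,1]$ are functions of $X,X'$ respectively, and $0<\lambda\le1$, then*

$$\operatorname{Cov}(Z,Z')\le\lambda\,\mathbb EZ\,\mathbb EZ'+I(X;X')/\lambda.$$

*(b) Let $W$ be a function of $Y$. Let $D$ consist of $r$ annotations, where $r$ is independent and uniform on $\{0,\dots,n-1\}$. Then*

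$$\mathbb E\Big\langle\big(\sqrt{q^{D,W}}-\sqrt{q^D}\big)^2+\big(\sqrt{1-q^{D,W}}-\sqrt{1-q^D}\big)^2\Big\rangle\le\frac{\operatorname{Ent}(W)}n.$$

*Proof.* (a) Apply the variational formula for relative entropy to the joint law and the product of its marginals. Since $e^{\lambda x}\le1+(\lambda+\lambda^2)x$ on $[0,1]$, it gives

$$\lambda\,\mathbb E[ZZ']\le I(X;X')+(\lambda+\lambda^2)\,\mathbb EZ\,\mathbb EZ'.$$

(b) The expression inside the brackets is at most the Bernoulli relative entropy of $q_e^{D,W}$ from $q_e^D$. So the left side is at most $\langle I(W;y_e\mid D)\rangle$. By the chain rule, this equals $1/n$ times the mutual information between $W$ and $n$ annotations. ∎

### A.2 Proof of Theorem 2

The main step concerns a set of entries whose probabilities are of comparable size.

**Lemma 4.** *Let $Y$ be random and let $W_0$ be a function of $Y$. Let $L\ge1$ and $t>0$, and let $1/\theta$ be a positive integer. Suppose $E$ has mass $M>0$, and that $K(q_e,q_{e'})\ge t$ and $q_e\le Lt$ for all $e,e'\in E$. Then some function $W$ of $Y$ satisfies*

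$$\operatorname{Ent}(W)\le\operatorname{Ent}(W_0)+\frac{L^2(1+\log(1+1/t))^2}{\theta^8M}$$

*and*

$$(1-4\theta L)\sqrt{V_E}\le\mathbb E\sqrt{2\,\mathbb E[\alpha_E\mid W_0]}+\mathbb E\sqrt{2\,\mathbb E[\beta_E\mid W_0]}+\frac{\mathbb E\langle|q^W-q|\rangle_E}{\sqrt t}.$$

*Proof.* Let $M_i$ and $M^j$ be the fractions of row $i$ and column $j$ that lie in $E$. Each family has average $M$. Put

$$S_j=\frac1m\sum_{i:(i,j)\in E}y_{ij},\qquad X_j=\Big\lfloor\frac{S_j}{\theta M^j}\Big\rfloor,$$

with $X_j=0$ if $M^j=0$.

*Choice of $W$.* The nonnegative integer $X_j$ has mean at most $u=Lt/\theta\ge t$. The geometric distribution maximizes entropy for a given mean, so

$$\operatorname{Ent}(X_j)\le\log(1+u)+u\log(1+1/u)\le h:=u\big(1+\log(1+1/t)\big).$$

Let $k=\lceil h/(\theta^6t^2M)\rceil$. For any columns $j_1,\dots,j_k$, the chain rule gives

$$\sum_{r=0}^{k-1}I(X_j;X_{j_{r+1}}\mid W_0,X_{j_1},\dots,X_{j_r})\le h.$$

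Multiply by $M^j$ and average over $j,j_1,\dots,j_k$. It follows that some $r<k$ and some fixed choice of $W=(W_0,X_{j_1},\dots,X_{j_r})$ satisfy

$$\frac1{l^2}\sum_{j,j'}M^jI(X_j;X_{j'}\mid W)\le\frac{Mh}k\le\theta^6t^2M^2.\tag{4}$$

The entropy bound follows from $\operatorname{Ent}(W)\le\operatorname{Ent}(W_0)+(k-1)h$.

Now fix a value of $W$, and write $\mathbb E_W$ and $I_W$ for expectation and mutual information given that value. Fix $s\in[0,1]$.

*Columns.* Let $Z_j\in[0,1]$ indicate the upper tail of $X_j$ of conditional probability $s$, taking a fractional value at the boundary. It is a function of $X_j$, with $\mathbb E_WZ_j=s$ and $\mathbb E_W[X_jZ_j]=\int_0^sX_j^\downarrow$. Since $\theta M^jX_j\le S_j\le\theta M^j(X_j+1)$,

$$\int_0^sS_j^\downarrow\le\mathbb E_W[S_jZ_j]+\theta sM^j.$$

Apply Lemma 2(b) to the part of each column in $E$, multiply by $M^j$, and average over $j$. This gives a function $B_W$, not depending on our choice of $s$, with $\|B_W\|^2\le2\,\mathbb E_W\beta_E$ and

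$$\langle K(q^W,s)\rangle_E\le B_W(s)+\mathbb E_W\langle y_{ij}(Z_j-s)\rangle_E+\theta sM.\tag{5}$$

*Rows.* Apply Lemma 2(c) to the part of each row in $E$, multiply by $M_i$, and average over $i$ and $Y$. This gives a function $A_W$, again not depending on $s$, with $\|A_W\|^2\le2\,\mathbb E_W\alpha_E$ and

$$\mathbb E_W\langle y_{ij}(Z_j-s)\rangle_E\le A_W(s)+\frac1m\sum_i\mathbb E_W\Delta_i.\tag{6}$$

Here $\Delta_i$ is the maximum of $l^{-1}\sum_{j\in\Pi}(Z_j-s)$ over the prefixes $\Pi$ of the part of row $i$ in $E$.

Round each prefix length up to the next number of the form $\lfloor c\,\theta M_il\rfloor$, with $c\in\{0,\dots,1/\theta\}$. This lowers its normalized sum by at most $\theta sM_i$. Each remaining sum has mean zero. By Lemma 3(a) with $\lambda=\theta^3$, its variance is at most $\theta^3s^2M_i^2+\theta^{-3}\Gamma_i$, where

$$\Gamma_i=\frac1{l^2}\sum_{j,j':\,(i,j),(i,j')\in E}I_W(X_j;X_{j'}).$$

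At most $1/\theta$ of these prefixes are nonempty. Bounding the maximum by the Euclidean norm gives

$$\mathbb E_W\Delta_i\le2\theta sM_i+\theta^{-2}\sqrt{\Gamma_i}.$$

The average of $\Gamma_i$ over $i$ and $W$ is at most the left side of (4). So the average of $\Delta_i$ is at most $2\theta sM+\theta tM$.

*Combination.* Let $f=\mathbb E[A_W+B_W]$. The kernel $K(q,s)$ is 1-Lipschitz in $q$. Therefore (5) and (6) imply, for $s\le Lt$,

$$\Phi_E(s)\le f(s)+4\theta LtM+\mathbb E\langle|q^W-q|\rangle_E.$$

Put $s=q_e$, apply $\langle\cdot\rangle_E$, and use (2):

$$V_E\le\|f\|\sqrt{V_E}+4\theta LtM^2+M\,\mathbb E\langle|q^W-q|\rangle_E.$$

Divide by $\sqrt{V_E}$ and use $V_E\ge tM^2$. Finally, $\|f\|\le\mathbb E\sqrt{2\mathbb E_W\alpha_E}+\mathbb E\sqrt{2\mathbb E_W\beta_E}$. By Jensen's inequality, replacing $W$ by $W_0$ can only increase this bound. ∎

*Proof of Theorem 2.* Fix a prior. Given some annotations $D$, compute $q$ and $V$ from the posterior. Ranking by $q$, with ties broken arbitrarily, gives $\mathbb E[2\mu\mid D]\le V$ by Lemma 2(a). Thresholding $q$ at $1/2$ gives conditional expected Hamming loss $2\Phi(1/2)\le\sqrt V$. It therefore suffices to find a number of annotations, at most $n$, for which

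$$\mathbb E\sqrt V\le(1+\delta)\,\mathbb E\big[\sqrt{2\alpha}+\sqrt{2\beta}\big]+C\frac{\log^3n}{\sqrt n}.\tag{7}$$

Here and below, $C$ denotes quantities bounded by $e^{O(1/\delta)}$. Set

$$\varepsilon=\frac\delta6,\quad w=\frac2\varepsilon,\quad L=2e^{5w/2},\quad J=\log n+2,\quad T=\Big\lceil\frac{8L^2J\log n}{\varepsilon^2}\Big\rceil,\quad n'=\Big\lfloor\frac nT\Big\rfloor.$$

We may assume $n\ge2T$, since otherwise (7) is trivial.

*Step 1: dividing the entries into bands.* Fix any posterior. Let $E_*=\{e:\psi(q_e)^2\ge1/n\}$. The triangle inequality for $\|\cdot\|$ gives $\sqrt V\le\sqrt{V_{E_*}}+n^{-1/2}$. On $E_*$, the log-odds $z_e=\log(q_e/(1-q_e))$ satisfy $|z_e|\le\log n$, and

$$K(q_e,q_{e'})=\psi(q_e)\psi(q_{e'})\exp(-|z_e-z_{e'}|/2).$$

Cut the log-odds axis into intervals of length $w$ with a uniformly random shift. This divides $E_*$ into at most $J$ nonempty bands $E_b$. Two entries are separated with probability at most $|z_e-z_{e'}|/w$.

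The function $(2-|x|)e^{-|x|/2}$ is positive definite, because its Fourier transform is $4\xi^2/(\xi^2+1/4)^2$. Hence separated pairs contribute at most $(2/w)V_{E_*}=\varepsilon V_{E_*}$ in expectation. For a suitable shift,

$$(1-\varepsilon)\sqrt V\le\Big(\sum_bV_{E_b}\Big)^{1/2}+n^{-1/2}.\tag{8}$$

If all log-odds in a band are positive, we exchange the two classes and reverse the orders when treating that band. This preserves $K$, $\psi$, $\alpha_{E_b}$ and $\beta_{E_b}$. We may thus assume $z_e\le w$ throughout the band.

Let $M_b$ be the mass of the band, and put $t_b=e^{-w/2}\min_{E_b}\psi^2$. Since $\log\psi^2$ is 1-Lipschitz in $z$ and $q=(1+e^z)\psi^2$, all $e,e'\in E_b$ satisfy

$$K(q_e,q_{e'})\ge t_b\ge e^{-w/2}/n,\qquad\psi(q_e)^2\le q_e\le Lt_b.\tag{9}$$

In particular, $\langle\psi(q)\rangle_{E_b}\le\sqrt{Lt_b}\,M_b\le\sqrt{LV_{E_b}}$. As $K\ge0$, we have $\sum_bV_{E_b}\le V$. Hence

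$$\sqrt V\le\langle\psi(q)\rangle\le\sqrt{LJV}+n^{-1/2},\tag{10}$$

where the first inequality is the triangle inequality for $\|\cdot\|$.

*Step 2: choosing a time at which the posterior is stable.* Let $\Psi_r$ be the expected value of $\langle\psi(q)\rangle$ after $rn'$ annotations. By concavity of $\psi$, this expectation never increases with more annotations. If $\Psi_T\le1/n$, then (10) proves (7). Otherwise some $r<T$ satisfies

$$\Psi_r-\Psi_{r+1}\le\frac{\log n}T\Psi_r.$$

Let $D$ be the first $rn'$ annotations. From now on, $q$, $V$ and the bands refer to $D$. Let $D'$ consist of a further number of annotations that is uniform on $\{0,\dots,n'-1\}$, and let $q'$ be the posterior mean given $(D,D')$.

Fix $D$ and $e\in E_*$. Let $P_1$ and $P_0$ be the laws of $D'$ given $y_e=1$ and $y_e=0$, and put $\rho=\sum\sqrt{P_1P_0}$. Bayes' rule and Cauchy-Schwarz give

$$\mathbb E[\psi(q'_e)\mid D]=\rho\,\psi(q_e),\qquad\mathbb E\big[|q'_e-q_e|\mid D\big]=\psi(q_e)^2\sum|P_1-P_0|\le\psi(q_e)^2\sqrt{8(1-\rho)}.$$

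Another application of Cauchy-Schwarz yields

$$\mathbb E\Big\langle\frac{|q'-q|}{\psi(q)}\Big\rangle_{E_*}\le\sqrt{8\Psi_r(\Psi_r-\Psi_{r+1})}\le\Psi_r\sqrt{\frac{8\log n}T}.$$

By (10) and the choice of $T$,

$$\sqrt L\;\mathbb E\Big\langle\frac{|q'-q|}{\psi(q)}\Big\rangle_{E_*}\le\varepsilon\,\mathbb E\sqrt V+n^{-1/2}.\tag{11}$$

*Step 3: applying Lemma 4.* Condition on $D$, and write $\mathbb E_D$ for the conditional expectation. By (9), Lemma 4 applies to each band, with

$$1/\theta=\lceil4L/\varepsilon\rceil,\qquad W_0=\big(\lceil n\sqrt\alpha\rceil,\lceil n\sqrt\beta\rceil\big).$$

The resulting variable $W_b$ has conditional entropy at most $C\log^2n/M_b$. Let $q''$ be the posterior mean given $(D,D',W_b)$. By Cauchy-Schwarz, Lemma 3(b) and (9),

$$\mathbb E_D\langle|q''-q'|\rangle_{E_b}\le\sqrt{\frac{C\log^2n}{M_bn'}}\cdot\sqrt{4Lt_bM_b}.$$

Jensen's inequality gives $\mathbb E_D|q_e^{D,W_b}-q_e|\le\mathbb E_D|q''_e-q_e|$. Also $t_b^{-1/2}\le\sqrt L/\psi(q_e)$ on the band. So Lemma 4 yields

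$$(1-\varepsilon)\sqrt{V_{E_b}}\le\mathbb E_D\sqrt{2\,\mathbb E_D[\alpha_{E_b}\mid W_0]}+\mathbb E_D\sqrt{2\,\mathbb E_D[\beta_{E_b}\mid W_0]}+\frac{C\log n}{\sqrt{n'}}+\sqrt L\;\mathbb E_D\Big\langle\frac{|q'-q|}{\psi(q)}\Big\rangle_{E_b}.$$

Take Euclidean norms over $b$. By Minkowski's inequality and $\sum_b\alpha_{E_b}\le\alpha$, the first term contributes at most

$$\mathbb E_D\sqrt{2\,\mathbb E_D[\alpha\mid W_0]}\le\mathbb E_D\sqrt{2\alpha}+\sqrt2/n.$$

The second term is treated in the same way. Bound the norm of the last term by its sum over $b$. Averaging over $D$ and using (8) and (11), we obtain

$$(1-3\varepsilon)\,\mathbb E\sqrt V\le\mathbb E\big[\sqrt{2\alpha}+\sqrt{2\beta}\big]+\frac{C\sqrt J\log n}{\sqrt{n'}}.$$

Since $n'\ge n/(C\log^2n)$ and $(1-3\varepsilon)^{-1}\le1+\delta$, this proves (7). ∎

### A.3 Proof of Theorem 3

The function $\Lambda$ comes from an inequality for three bits.

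**Lemma 5.** *Let $y,R,C$ be random bits. Put $x=\min(\mathbb Ey,1-\mathbb Ey)$, $a=\Pr(R\ne y)$ and $b=\Pr(C\ne y)$. For $0<\lambda\le1$,*

$$(1-2\lambda)x\le(1+2\lambda)\Lambda(a,b)+2I(R;C)/\lambda.$$

*Proof.* We may assume $x>0$. After complementing all three bits if necessary, $\mathbb Ey=x$. Let $U=R-y$ and $U'=C-y$. Since $|y-x|\le1-x$,

$$\operatorname{Cov}(y,U)\ge-(1-x)a,\qquad\operatorname{Cov}(y,U')\ge-(1-x)b.$$

Moreover $UU'\ge0$, so $\operatorname{Cov}(U,U')\ge-ab$. Adding these bounds to $\operatorname{Var}y=x(1-x)$ gives

$$\operatorname{Cov}(R,C)\ge(1-x)(x-a-b)-ab.$$

As $1-x\ge\max(x,1/2)$, it follows that

$$x-a-b-ab/x\le2\max\{\operatorname{Cov}(R,C),0\}.$$

As a function of $x$, the left side has slope at least one and vanishes at $\Lambda(a,b)$. Therefore

$$x\le\Lambda(a,b)+2\max\{\operatorname{Cov}(R,C),0\}.$$

Lemma 3(a) bounds the covariance by $\lambda(x+a)+I(R;C)/\lambda$. The claim follows because $a\le\Lambda(a,b)$. ∎

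*Proof of Theorem 3.* By Haussler (1995), a class of VC dimension $d$ has an $\eta$-cover, in normalized Hamming distance, of size at most $e(d+1)(2e/\eta)^d$. Replace every class by a $(1/n)$-cover. Let $R_i$ and $C_j$ be nearest members of these covers to row $i$ and column $j$ of $Y$. The two resulting matrices have Hamming losses at most $a+1/n$ and $b+1/n$. Under any prior,

$$\operatorname{Ent}(R_i)=O(d_1\log n),\qquad\operatorname{Ent}(C_j)=O(d_2\log n).$$

Let $W_0=(\lceil na\rceil,\lceil nb\rceil)$, $k=\lceil\sqrt{nd_2/d_1}\rceil$ and $\xi=\sqrt{d_1d_2/n}\,\log n$. For any rows $i_1,\dots,i_k$,

$$\sum_{r=0}^{k-1}I(C_j;R_{i_{r+1}}\mid W_0,R_{i_1},\dots,R_{i_r})\le\operatorname{Ent}(C_j).$$

Averaging over $j$ and the rows gives some $r<k$ and some $W=(W_0,R_{i_1},\dots,R_{i_r})$ with

$$\langle I(R_i;C_j\mid W)\rangle=O(\xi),\qquad\operatorname{Ent}(W)/n=O(\xi).$$

Write $x(q)=\min(q,1-q)$, and let $\lambda=\delta/10$. Given $W$, apply Lemma 5 at each entry $(i,j)$ to the bits $y_{ij}$, $R_i(j)$ and $C_j(i)$. The function $\Lambda$ is concave and increasing, and it is 2-Lipschitz in each argument. So Jensen's inequality, applied conditionally on $W_0$, gives

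$$\mathbb E\langle x(q^W)\rangle\le\frac{1+2\lambda}{1-2\lambda}\,\mathbb E\Lambda(a,b)+O(\xi/\lambda).$$

Let $D$ be as in Lemma 3(b), and threshold $q^D$ at $1/2$. The expected loss is $\mathbb E\langle x(q^D)\rangle$. We have

$$\big|\sqrt{x(q)}-\sqrt{x(q')}\big|\le\max\big\{|\sqrt q-\sqrt{q'}|,\ |\sqrt{1-q}-\sqrt{1-q'}|\big\}.$$

Lemma 3(b), Minkowski's inequality and the concavity of $x$ therefore give

$$\sqrt{\mathbb E\langle x(q^D)\rangle}\le\sqrt{\mathbb E\langle x(q^{D,W})\rangle}+O(\sqrt\xi)\le\sqrt{\mathbb E\langle x(q^W)\rangle}+O(\sqrt\xi).$$

Squaring bounds the loss by $(1+\lambda)\,\mathbb E\langle x(q^W)\rangle+O(\xi/\lambda)$. Finally, $(1+\lambda)(1+2\lambda)/(1-2\lambda)\le1+\delta$. ∎

### A.4 Proof of Theorem 4

Each split is computed by sliding-window sums along columns and then along rows. A round therefore costs $O((ml+n)J)$ operations, which gives the time bound. For the error bound we may assume $\tau<1$.

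*Estimation.* Each estimated weight is a mean of $n'$ independent terms in $[0,2\sqrt n]$. For large $C_0$, Bernstein's inequality shows that each estimate $\hat w$ of a weight $w$ satisfies

$$|\hat w-w|\le w/100+\tau/10\tag{12}$$

with probability at least $1-n^{-10}$. We use Lemma 1, or its downward version, only when $PN\ge36\tau^2$. In that case $M\ge12\tau$ and $\min(P,N)\ge1/n$, so its failure probability is also at most $n^{-10}$. The batches are fresh, and a union bound shows that all these events hold with probability at least $1-1/n$. Assume that they do.

By (12), an accepted move has $w'_z\le0.92w_z$. Also, if $w_z>15\tau$ and some candidate has $w'_z\le0.8w_z$, then a move is accepted.

*Levels that do not move.* Let level $z$ have positive mass $P_z$ and negative mass $N_z$. Put $w^+=2^{-z}P_z$ and $w^-=2^zN_z$. Suppose $w_z>15\tau$ and the level does not move.

If $w^+\ge4w^-$, raising the whole level gives weight $w^+/2+2w^-\le0.8w_z$. The case $w^-\ge4w^+$ is symmetric. At $z=-\zeta$ we have $w^-\le n^{-1/2}\le\tau$, so the first case applies and its move is available. The level $z=\zeta$ is symmetric.

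Thus $|z|<\zeta$ and neither case applies, which gives

$$P_zN_z=w^+w^-\ge\tfrac4{25}w_z^2\ge36\tau^2.$$

A split that misclassifies at most one fifth of each class multiplies the weight by at most $\frac45\cdot\frac12+\frac15\cdot2=0.8$. So the hypothesis $\alpha_{E_z}+\beta_{E_z}\le10^{-4}P_zN_z$ of Lemma 1 must fail. We conclude that every level that does not move satisfies

$$w_z\le\max\big\{15\tau,\ 250\sqrt{\alpha_{E_z}+\beta_{E_z}}\big\}.$$

*Progress.* Let $U$ be the total weight of the levels that move in a round. Then

$$\|w\|_2\le U+250\sqrt{\alpha+\beta}+15\tau\sqrt J.$$

The total weight $\|w\|_1$ starts at $1$ and falls by at least $0.08U$ in each round. If $U\ge\|w\|_2/2$ in each of the first $T-1$ rounds, the total weight shrinks by a factor of at most $1-0.04/\sqrt J$ each time, and so falls to $1/n$ or below. In either case, some round begins with

$$\|w\|_2\le500\sqrt{\alpha+\beta}+30\tau\sqrt J.$$

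By (12), the selected round satisfies the same bound up to an absolute factor. Moreover, $\tau\sqrt J=O(\log^3n/\sqrt n)$.

*The two losses.* For the selected scores,

$$\mu(G)=\sum_{z\le z'}P_zN_{z'}\le\sum_{z\le z'}2^{z-z'}w_zw_{z'}\le2\|w\|_2^2,$$

$$\mathrm{hloss}(H)=\sum_{z\le0}P_z+\sum_{z>0}N_z\le\sum_z2^{-|z|}w_z\le2\|w\|_2.$$

This proves the theorem. ∎
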